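\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Nr}{\mathcal N}
\newcommand{\Er}{\mathcal E}
\newcommand{\Lo}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\I}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Exact minimax risk for the clustering of smooth signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clustering of high-dimensional Gaussian signals into two classes,
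when the difference of the two means is smooth. We determine the exact
asymptotic minimax proportion of misclassified signals, from the level of random
guessing to that of perfect recovery. It depends on the means only through the
least concave majorant of the cumulated energy of their difference.

A single procedure attains this risk on all smoothness classes at once. When
each class contains at least a fraction $1/2-1/\sqrt{12}$ of the signals, the
risk is approached in polynomial time.

For Sobolev regularity, we deduce the sharp number of signals needed to beat
random guessing, and we show that $k$-means on truncated data needs strictly
more, whatever the truncation level.
\end{abstract}

\section{Introduction}

\subsection{Clustering and smoothing}

When curves or images have to be sorted into groups, each of the $n$ individuals
comes with a number $d$ of coefficients which may be far larger than $n$. The
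first coefficients usually carry most of the information, and it is customary to
smooth the data before running a clustering algorithm.

Fischer and Picard \cite{FP} asked for a theory of this practice, in a Gaussian
model with two classes. Three of their questions may be put as follows.
\begin{itemize}
\item[(1)] How much is gained by smoothing, compared with using the raw data?
\item[(2)] What is the best clustering error allowed by a given regularity?
\item[(3)] How should one smooth when the regularity is unknown, and are the
usual nonparametric methods adequate?
\end{itemize}
They then restricted the model to classes which are consecutive in time, and
obtained rates of convergence for the resulting change-point problem. This
restriction is essential to their method. The two halves of the sample provide a
noisy copy of the difference of the means, on which a bandwidth can be selected.
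In the clustering problem itself there is no such copy: the smoothing is needed
to find the classes, and the classes are needed to tune the smoothing.

Without smoothness, the clustering problem is well understood. Ndaoud \cite{Nd},
following Giraud and Verzelen \cite{GV}, found the exponent of the minimax risk
for a symmetric mixture when the signal-to-noise ratio diverges. At bounded
signal-to-noise ratio, exact formulas are known in Bayesian models where $d$ is
proportional to $n$; see \cite{Les,Mi}. Behne and Reeves \cite{BR} extended them
to the mean squared error with a fixed number of groups of coordinates, of sizes
proportional to $n$ and of known strengths. Weighted principal components and
message passing are analysed in similar settings in \cite{Ho,Ba,NM}. Under
Sobolev regularity, minimax rates are known for supervised classification
\cite{GGM}. The works \cite{Nd} and \cite{BR} are the closest to ours. To our
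knowledge, there is no counterpart for clustering of Pinsker's theorem \cite{Pi}
on exact minimax estimation, nor of the adaptive versions of that theorem.

\subsection{Main results and organization of the paper}

We provide such a counterpart, in the unrestricted two class model of \cite{FP}.
In Section 2, we attach to each pair of means an effective signal-to-noise ratio
$g^*$. Theorem \ref{th:low} shows that the one-dimensional Bayes error at ratio
$g^*$ cannot be beaten uniformly over the means which are at least as smooth and
at least as separated. Theorem \ref{th:up} shows that one procedure attains this
error for all means and all class proportions. No relation between $n$, $d$ and
the regularity is imposed, apart from $\ln d\le n^{1/3}$. This gives the exact
minimax risk on every smoothness class, and shows that adaptation costs nothing.
Theorem \ref{th:poly} is a polynomial-time version, and Corollary \ref{cor:sob}
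gives explicit constants for Sobolev regularity.

The procedures are described in Section 3. They are designed for the proofs
rather than for numerical use. Section 4 contains the proofs, and the Appendix
lists the standard inequalities on which they rely.

\section{Two class model -- Minimax risk}

We observe
\begin{equation}\label{model}
Y_i=\theta^-\I_{\{i\in A\}}+\theta^+\I_{\{i\notin A\}}+\eta_i,\quad 1\le i\le n,
\qquad \eta_i\ \mbox{i.i.d.}\ \Nr(0,\sigma^2I_d).
\end{equation}
The set $A$ and the vectors $\theta^-,\theta^+\in\R^d$ are unknown. As in
\cite{FP}, $\sigma$ is known. All parameters may depend on $n$. We call
$\beta=\theta^+-\theta^-$ the gap, and we write
$\Delta_T^2=\sum_{j\le T}\beta_j^2$. A procedure $\hat A$, possibly randomized,
is evaluated by its proportion of errors up to an exchange of the classes:
$$\Lo=\frac1n\min\big\{\#(\hat A\,\triangle\,A),\ \#(\hat A^c\,\triangle\,A)\big\}.$$

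\subsection{Conditions}

\subsubsection{Condition [Edge-out]}
We have $|\#A/n-\tau|\le n^{-1/3}$, where $\eps\le\tau\le1-\eps$. We set
$p=\tau(1-\tau)$. For a set $\mathcal B\subset\R^d$, the minimax risk is
$$\mathcal R(\mathcal B,\tau)=\inf_{\hat A}\ \sup\big\{E\Lo:\
\theta^+-\theta^-\in\mathcal B,\ |\#A/n-\tau|\le n^{-1/3}\big\}.$$

\subsubsection{Condition [Dim]}
We have $\ln d\le n^{1/3}$. This is used only for the upper bounds.

\subsubsection{Smoothness classes}
The gaps which are at least as smooth as $\beta$, and at least as large without
being much larger, form the set
$$\mathcal S(\beta)=\Big\{\beta':\ \|\beta\|\le\|\beta'\|\le2\|\beta\|,\quad
\sum_{j>T}\beta_j'^2\le\sum_{j>T}\beta_j^2\ \mbox{ for all }T\ge1\Big\}.$$
We say that $\mathcal B$ is a \emph{smoothness class} if each of its elements is
of the form $c\beta$, with $c\ge1$ and $\mathcal S(\beta)\subset\mathcal B$.
Examples are obtained by intersecting $\{\|\beta\|\ge\Delta\}$ with $\R^d$, with
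any ellipsoid $\{\sum a_j^2\beta_j^2\le L^2\}$ such that $0=a_1\le a_2\le\dots$,
or, for $L\ge2\Delta$, with the class of \cite{FP},
$$\Theta(s,L)=\Big\{\beta:\ \sup_{k\ge1}k^{2s}\sum_{j\ge k}\beta_j^2\le L^2\Big\}.$$

\subsection{The effective signal-to-noise ratio}

Consider the least concave majorant of $T\mapsto\Delta_T^2$, $T=0,\dots,d$, and
let $v_1\ge\dots\ge v_d\ge0$ be its successive increments. For $m\ge0$, set
\begin{equation}\label{Gamma}
\Gamma(m)=\Gamma_\beta(m)=\frac1n\sum_{j=1}^df_m(\lambda_j),\qquad
\lambda_j=\frac{np\,v_j}{\sigma^2},\qquad f_m(\lambda)=\frac{m\lambda^2}{1+m\lambda}.
\end{equation}
This function measures the signal-to-noise ratio of the direction that can be
learned from $nm$ labelled signals.

Next, let $X$ be equal to $-\sqrt{(1-\tau)/\tau}$ with probability $\tau$ and to
$\sqrt{\tau/(1-\tau)}$ otherwise, and let $\xi\sim\Nr(0,1)$ be independent of
$X$. We denote by $\Er(g)$ the smallest probability of error in guessing $X$
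from $\sqrt gX+\xi$, and we set
$$\psi(g)=E\big(E[X\mid\sqrt gX+\xi]^2\big).$$
For $\tau=1/2$, we have $\Er(g)=P(\xi>\sqrt g)$ and
$\psi(g)=E\tanh(g+\sqrt g\xi)$. The following facts are classical. The function
$\psi$ is smooth in $(\tau,g)$ and is an increasing bijection from $[0,\infty)$
to $[0,1)$, with $\psi'(0)=1$ and $\psi(g)\ge g/(1+g)$. The function $\Er$ is
continuous in $(\tau,g)$ and nonincreasing in $g$, with
$\Er(0)=\tau\wedge(1-\tau)$, $\Er(g)\le e^{-g/(8p)}$, and
$\ln\Er(g)\sim-g/(8p)$ as $g\to\infty$.

A signal classified at ratio $g$ is worth $\psi(g)$ labelled signals, which
leads to the equation $g=\Gamma(\psi(g))$. Two of its solutions play a role:
\begin{align}
g^*(\Gamma)&=\psi^{-1}(m^*),\quad m^*\mbox{ the largest maximizer on $[0,1)$ of }
m\mapsto\int_0^m(\Gamma-\psi^{-1}),\label{gstar}\\
g^\circ(\Gamma)&=\inf\{g>0:\ \Gamma(\psi(g))\le g\}.\nonumber
\end{align}
These definitions make sense on the set $\mathcal C$ of all nonnegative,
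nondecreasing, continuous concave functions on $[0,\infty)$.

\begin{proposition}\label{pr:conc}
For $\Gamma\in\mathcal C$, we have
$\Gamma(1)-1\le g^\circ(\Gamma)\le g^*(\Gamma)\le\Gamma(1)$. The function $\psi$
is concave if and only if $p\ge1/6$, that is, $|\tau-1/2|\le1/\sqrt{12}$. In that
case the maximizer in \eqref{gstar} is unique and $g^\circ(\Gamma)=g^*(\Gamma)$.
\end{proposition}

\subsection{Exact minimax risk}

In the three theorems, $\eps,\delta\in(0,1/2)$ and $\gamma>0$ are arbitrary,
$\Gamma=\Gamma_\beta$, and $n_0$ depends only on $(\eps,\delta,\gamma)$.

\begin{theorem}\label{th:low}
For $n\ge n_0$, for all $d$, $\sigma$, $\beta$ and all $\tau\in[\eps,1-\eps]$,
$$\mathcal R(\mathcal S(\beta),\tau)\ge
(1-\delta)\,\Er\big(g^*((1+\delta)\Gamma)\big)-n^{-\gamma}.$$
\end{theorem}

\begin{theorem}\label{th:up}
There is a procedure, using only the data and $\sigma$, such that for $n\ge n_0$
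and for all parameters satisfying [Edge-out] and [Dim],
$$E\Lo\le(1+\delta)\,\Er\big(g^*((1-\delta)\Gamma)\big)+n^{-\gamma}.$$
\end{theorem}

\begin{theorem}\label{th:poly}
For fixed $\eps$ and $\delta$, there is a procedure, using only the data and
$(\sigma,\eps,\delta)$ and running in time polynomial in $n$ and $d$, which
satisfies the bound of Theorem \ref{th:up} with $g^\circ$ in place of $g^*$. In
particular it satisfies that bound itself when $|\tau-1/2|\le1/\sqrt{12}$.
\end{theorem}

\begin{rem}
\begin{enumerate}
\item Suppose that [Dim] holds, that $\tau$ is fixed, and that $\Gamma$
converges on $(0,\infty)$ to some $\Gamma_\infty\in\mathcal C$ for which the
maximizer in \eqref{gstar} is unique. Then
$\mathcal R(\mathcal S(\beta),\tau)\to\Er(g^*(\Gamma_\infty))$. The factors
$1\pm\delta$ make the statements uniform across the jumps of $g^*$.

\item If $\Gamma(1)\to\infty$ and $\Gamma(1)=O(\ln n)$, the risk is
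$\exp\{-(1+o(1))\Gamma(1)/(8p)\}$. This exponent is approached in polynomial
time for every $\tau$. For $\tau=1/2$ and constant $v_j$, it is the exponent of
\cite{Nd}.

\item The procedure of Theorem \ref{th:up} takes exponential time. The
proportion $1/2-1/\sqrt{12}$ was identified in \cite{BDM,CLM} for community
detection, where a computationally hard phase is conjectured below it \cite{LM}.
The concavity of $\psi$ for $\tau=1/2$ is due to \cite{DAM}. We do not know of an
earlier proof on the whole range $p\ge1/6$.

\item Only the gap is assumed to be smooth. The lower bound uses
$\theta^+=\tau\beta'$ and $\theta^-=-(1-\tau)\beta'$. For $\tau=1/2$, the results
for $\beta\in\Theta(s,L)$ therefore hold as well under the assumption
$\theta^\pm\in\Theta(s,L/2)$, which is the form used in \cite{FP}.
\end{enumerate}
\end{rem}

\subsection{Consequences of Theorems \ref{th:low}--\ref{th:poly}}

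\begin{corollary}\label{cor:class}
Assume [Dim] and $\tau\in[\eps,1-\eps]$. For $n\ge n_0$ and every smoothness
class $\mathcal B$,
$$(1-\delta)\Er\Big(\inf_{\beta\in\mathcal B}g^*((1+\delta)\Gamma_\beta)\Big)-n^{-\gamma}
\le\mathcal R(\mathcal B,\tau)\le
(1+\delta)\Er\Big(\inf_{\beta\in\mathcal B}g^*((1-\delta)\Gamma_\beta)\Big)+n^{-\gamma}.$$
The upper bound is attained by a procedure which depends neither on $\mathcal B$
nor on $\tau$. For $\mathcal B=\Theta(s,L)\cap\{\|\beta\|\ge\Delta\}$ with
$L\ge2\Delta$, both infima are attained at a gap $\beta^0$ of norm $\Delta$ such
that $\Delta_T^2=(\Delta^2-L^2(T+1)^{-2s})_+$ for $T<d$.
\end{corollary}

We call \emph{truncated} a procedure which uses only the first $T$ coordinates
of the signals and is invariant under the isometries of $\R^T$. The smooth
$k$-means method of \cite{FP}, applied to arbitrary partitions, is an example.
The level $T$ is deterministic but may depend on $(n,\sigma,s,L,\Delta)$.

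\begin{corollary}\label{cor:sob}
Let $\tau=1/2$ and $\mathcal B=\Theta(s,L)\cap\{\|\beta\|\ge\Delta\}$, with $s>0$
fixed. Assume [Dim], $L/\Delta\to\infty$, $d(\Delta/L)^{1/s}\to\infty$ and
$\liminf\Delta/\sigma>0$. Set
$$n_s=\frac{2(4s+1)(2s+1)^{1+\frac1{2s}}}{s^2}\ \frac{\sigma^4L^{1/s}}{\Delta^{4+1/s}},
\qquad C_s=\frac12\Big(\frac{4s+1}{2s+1}\Big)^{1+\frac1{2s}}>1.$$
\begin{enumerate}
\item[(i)] If $\limsup n/n_s<1$, then $\mathcal R(\mathcal B,1/2)\to1/2$.
\item[(ii)] If $\liminf n/n_s>1$, then for $\delta$ small enough the maximal risk
of the procedure of Theorem \ref{th:poly} has upper limit less than $1/2$.
\item[(iii)] If $\limsup n/n_s<C_s$, the maximal risk of every truncated
procedure tends to $1/2$. For the raw data ($T=d$), this holds as long as
$\limsup n\Delta^4/(16\sigma^4d)<1$.
\end{enumerate}
\end{corollary}

\begin{rem}
\begin{enumerate}
\item Smoothing thus divides the necessary number of signals by a factor at
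least of order $d(\Delta/L)^{1/s}$. Truncation does not achieve the optimal
constant: $C_1\approx1.08$, and $C_s\to e/2$ as $s\to0$.
\item The optimal filter is $w_j=m^*\lambda_j/(1+m^*\lambda_j)$; see Lemma
\ref{le:filter}. On an ellipsoid, the Lagrange conditions for minimizing
$\Gamma(m)$ read $2w_j-w_j^2=(c-c'a_j^2)_+$. The case $c=1$ is Pinsker's filter
\cite{Pi}, and the limit $c\to0$ gives the weights of minimax testing \cite{Er}.
Clustering calls for the filters in between.
\end{enumerate}
\end{rem}

\section{Adaptive choice of the smoothing}

Fix $\eps$ and $\delta$, and let $\alpha=\delta/100$. Choose $c_1>0$, and then
$m_0\in(0,1)$, such that for all $\tau\in[\eps,1-\eps]$,
\begin{equation}\label{const}
\Er(0)\le(1+\delta/2)\Er(c_1),\qquad(1-\alpha)m_0\le\psi^{-1}(m_0)<c_1.
\end{equation}
An integer $t_0$ and a number $\zeta\in(0,\alpha)$, depending only on
$(\eps,\delta)$, will be fixed in Section \ref{sec:up}. We set
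$K=\lceil t_0/\alpha\rceil$. Whenever an instruction cannot be carried out, a
fixed vector of the required form is returned.

\subsection{Preprocessing}

\paragraph{Copies.} We use the splitting device of \cite{Ne}. Adding to an
$\Nr(a,1)$ variable the coordinates of an independent centered Gaussian vector of
covariance $\mathrm{diag}(\kappa_k)-\I\I^\top$, where $\sum1/\kappa_k=1$, gives
independent $\Nr(a,\kappa_k)$ variables. We apply this to each entry of the data
matrix divided by $\sigma$, with $\kappa_0=1/(1-\alpha)$ and the other $\kappa_k$
equal, and we multiply by $\sqrt{1-\alpha}$. We obtain a \emph{working copy}
\begin{equation}\label{work}
Y=\I\mu^\top+x\vt^\top+G\in\R^{n\times d},\qquad\vt=\sqrt{(1-\alpha)p}\,\beta/\sigma,
\end{equation}
where $G$ is standard Gaussian and $x_i$ is the negative value of $X$ for
$i\in A$ and its positive value otherwise. We also obtain independent
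\emph{auxiliary copies}, with the same mean and a known variance $\kappa$. Each
of them is used once. Their number, hence $\kappa$, depends only on $K$, $t_0$
and $\alpha$.

\paragraph{Blocks.} As in blockwise estimation \cite{CT}, we cut the coordinates
into consecutive blocks $B_1,\dots,B_B$, of sizes $d_1=K\lceil\sqrt n/K\rceil$
and $d_{b+1}=K\lfloor(1+\alpha)d_b/K\rfloor$. The last block is completed with
columns of pure noise. We have $B=O(1+\ln d)$. To each block we apply a uniform
random rotation, the same in all copies.

\paragraph{Folds.} The columns are divided into folds $J_1,\dots,J_K$, each
containing $d_b/K$ columns of each block. The rows are divided at random into
folds $I_1,\dots,I_K$ whose sizes differ by at most one. For
$\cI,\cJ\subset[K]=\{1,\dots,K\}$, we denote by $Y[\cI,\cJ]$ the submatrix of the
working copy made of the corresponding folds.

\subsection{Selection and calibration}

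The quality of a unit vector $u$ is $q(u)=\langle u,\vt\rangle^2$. The two
operations below use a new auxiliary copy $Y'$ at each call. We denote by $H$ the
projection onto $\I^\perp$.

\emph{Selection} in a set of unit vectors returns a maximizer of $\|HY'u\|$.

\emph{Calibration} of at most $K$ unit vectors $u_k$ proceeds as follows. Let
$u_{k_0}$ be the first one. Change the signs of the others so that
$n^{-1}\langle HY'u_k,HY'u_{k_0}\rangle\ge\kappa\langle u_k,u_{k_0}\rangle$. Let
$\hat a_k$ be the mean of the entries of $Y'u_k$, and
$\hat b_k=(\|HY'u_k\|^2/n-\kappa)_+^{1/2}$. Define $\hat\tau_k$ by equating their
third centered moment to $\hat b_k^3(2\tau-1)/\sqrt{\tau(1-\tau)}$ and projecting
the solution onto $[\eps,1-\eps]$. The \emph{fitted model} for
$\langle Y_i,u_k\rangle$ is $\hat a_k+\hat b_kX+\xi$, with proportion
$\hat\tau_k$.

\subsection{Iterated smoothing}

A \emph{score} is a unit vector of $\R^n$ orthogonal to $\I$. We alternate two
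steps.

\emph{Column step.} Given scores $e_l$, $l\in\cJ$, form the restrictions of
$Y^\top e_l$ to the sets $B_b\cap J_l$. Select a unit vector in the span of these
at most $BK$ vectors. This is where the filter is learned.

\emph{Row step.} Given unit vectors $u_k$, $k\in\cI$, calibrate them. For
$i\in I_k$, let $\hat x_i$ be the mean of $X$ given $\langle Y_i,u_k\rangle$ in
the fitted model. Center and normalize $\hat x$ on these rows, and extend it by
zero to get a score.

To start, we use the weights $w_j=\ell_j/(1+\ell_j)$, where for $j\in B_b$,
\begin{equation}\label{net}
\ell_j=(1-3\alpha)\min\Big\{\frac1{m_0},\ \alpha k_b\sqrt{\frac n{Bd_b}}\Big\},
\qquad k\in\N^B,\quad\|k\|\le\frac{1+\alpha}\alpha\sqrt B.
\end{equation}
There are at most $2^{B+2B/\alpha}$ choices of $k$, a polynomial in $d$. For each
choice and each $l\in\cJ$, center the columns of $Y[\cI,\cJ\setminus\{l\}]$,
multiply column $j$ by $\sqrt{w_j}$, and take the first left singular vector
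$e_l$. Apply the column step to these scores. Let $u_1(\cI,\cJ)$ be selected
among the results for all $k$. Then define recursively
\begin{align*}
e_t(\cI,\cJ)&=\mbox{row step applied to }u_t(\cI\setminus\{k\},\cJ),\ k\in\cI,\\
u_{t+1}(\cI,\cJ)&=\mbox{column step applied to }e_t(\cI,\cJ\setminus\{l\}),\ l\in\cJ.
\end{align*}
By induction, these vectors are supported on the rows of $\cI$ and on the columns
of $\cJ$ respectively, and they depend on the working copy only through
$Y[\cI,\cJ]$. So each input of a step is independent of the fold to which it is
applied. The scheme imitates approximate message passing \cite{MV}, with left-out
folds in place of the Onsager correction.

For Theorem \ref{th:poly}, we set $u^{(k)}=u_{t_0}([K]\setminus\{k\},[K])$. The
recursion has boundedly many calls, and $\#\cI,\#\cJ\ge(1-\alpha)K$ in all of
them. It needs polynomially many elementary operations, Gaussian draws and
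singular value decompositions.

\subsection{Exhaustive search}\label{sec:search}

For Theorem \ref{th:up}, we add candidates for each $k$. They use only the $n'$
rows outside $I_k$. Draw at random a set $D$ of $\lceil\zeta n\rceil$ of these
rows. A \emph{guess} consists of the classes of the rows of $D$, the proportion
$\tau'$ of $A$ among the $n'$ rows, and numbers
$E'_b\in n^{-3}\N\cap[0,nd]$, $b\le B$. By [Dim], there are fewer than
$e^{\zeta n}-1$ guesses for large $n$. Treating a guess as true, we simulate a
Bayesian experiment as follows.
\begin{enumerate}
\item Subtract from the $n'$ rows their mean, and add to all of them the same
$\Nr(0,I/n')$ vector.
\item Multiply block $b$ of every row by $r_bO_b$ and add independent noise of
variance $1-r_b^2$. Here the $O_b$ are uniform orthogonal matrices and
$r_b^2=\min\{1,(1-\alpha)\chi^2_{d_b}/d_b\}$, all independent.
\item Form a sample of size $n''$ with the rows outside $D$ and
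$\lfloor\zeta n/2\rfloor$ rows of $D$. Choose the latter, from their classes
only, so that the number of rows of class $A$ in the sample equals an independent
binomial $(n'',\tau')$ variable. Shuffle the sample.
\item Draw $h$ uniformly in $[\zeta/8,\zeta/4]$. Sum the remaining rows of $D$,
multiplied by their labels standardized with $\tau'$. Rescale and add noise, so
as to get an observation $V$ as in \eqref{bayes} below, with $n''$ in place of
$n$.
\item Compute the posterior mean $\bar\vt$ in model \eqref{bayes}, with $t=1$,
$\rho=0$, proportion $\tau'$ and prior variances $(1-\alpha)E'_b/d_b$ on $B_b$.
Normalize the vector with blocks $r_bO_b^\top\bar\vt_{B_b}$.
\end{enumerate}
Then $u^{(k)}$ is selected among these candidates and
$u_{t_0}([K]\setminus\{k\},[K])$.

\subsection{Labels}

In both procedures, we calibrate $u^{(1)},\dots,u^{(K)}$. If some $\hat b_k^2$ is
less than $c_1/2$, we return $\hat A=\emptyset$. Otherwise each $i\in I_k$ is
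classified from $\langle Y_i,u^{(k)}\rangle$ by the Bayes rule of the fitted
model.

\section{Proofs}

To prove a bound for all $n\ge n_0$, it suffices to show that any sequence of
parameters with $n\to\infty$ has a subsequence along which the bound holds. We
therefore pass freely to subsequences, and we assume that $\tau$ converges.
Convergence in $\mathcal C$ means pointwise convergence on $(0,\infty)$. By
Helly's theorem, a sequence of $\mathcal C$ which is bounded at $m=1$ has a
convergent subsequence. We often use that $\Gamma(cm)\ge c\Gamma(m)$ and
$f_m(c\lambda)\ge c^2f_m(\lambda)$ for $c\le1$.

An event holds with overwhelming probability (w.o.p.) if its complement has
probability $o(n^{-\gamma})$ for every $\gamma$. The letters $c$, $C$ denote
positive constants independent of $n$.

\subsection{Proof of Proposition \ref{pr:conc} and two lemmas}

The first order condition in \eqref{gstar} gives $g^*=\Gamma(m^*)\le\Gamma(1)$.
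This includes the case $m^*=0$, which forces $\Gamma(0)=0$. The integrand is
positive on $(0,\psi(g^\circ))$, so $g^\circ\le g^*$. If $0<g<\Gamma(1)-1$, then
$\Gamma(\psi(g))\ge\Gamma(1)g/(1+g)>g$. Hence $g^\circ\ge\Gamma(1)-1$.

Let $y_0=\frac12\ln\frac{1-\tau}\tau$, so that $\sech^2y_0=4p$, and let
$t=g/(4p)$. Half the posterior log-odds of $X$ is a variable $y$ with density
$e^{-t/2}\cosh y/\cosh y_0$ with respect to $\Nr(y_0,t)$. The posterior variance
of $X$ is $\sech^2y/(4p)$. Thus
$$1-\psi(g)=\cosh(y_0)\,M(t),\qquad M(t)=e^{-t/2}E\sech(y_0+\sqrt t\xi).$$
We have $\sech''=\sech-2\sech^3$ and $(\sech^3)''=9\sech^3-12\sech^5$. The heat
equation then gives
$$M''(t)=2e^{-t/2}E\varphi(y_0+\sqrt t\xi),\qquad\varphi=3\sech^5-2\sech^3.$$
Define $y_c>0$ by $\cosh^2y_c=3/2$. The function $\varphi$ is even, positive for
$|y|<y_c$ and negative for $|y|>y_c$. If $p<1/6$, then $|y_0|>y_c$ and
$M''(0)<0$, so $\psi$ is not concave.

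Now let $|y_0|\le y_c$ and $t>0$. Then $M''(t)$ has the sign of
$\int_0^\infty\varphi(y)e^{-y^2/2t}\cosh(y_0y/t)\,dy$. The ratio
$r(y)=\cosh(y_0y/t)/\cosh(y_cy/t)$ is nonincreasing on $[0,\infty)$, so
$\varphi(y)r(y)\ge\varphi(y)r(y_c)$. It is therefore enough to prove $M''(t)>0$
for $y_0=y_c$. In that case $M''(t)$ has the sign of
$\int_0^\infty k(y)e^{-y^2/2t}dy$, where $k(y)=\varphi(y_c+y)+\varphi(y_c-y)$.
The two numbers $\cosh(y_c\pm y)$ have product $P=3/2+\sinh^2y$, and their sum
$S$ satisfies $S^2=6P-3$. The sum of their cubes is $S(3P-3)$, and the sum of
their fifth powers is $S(11P^2-21P+9)$. Hence
$$k(y)=3SP^{-5}(2P-3)(5P-3-P^2).$$
On $(0,\infty)$ this function changes sign once, from positive to negative, at
some point $y_1$. Consequently
$$\int_0^\infty k(y)e^{-y^2/2t}dy\ge e^{-y_1^2/2t}\int_\R\varphi
=e^{-y_1^2/2t}\Big(3\cdot\frac{3\pi}8-2\cdot\frac\pi2\Big)>0.$$
So $\psi$ is strictly concave when $p\ge1/6$. Then $\Gamma(\psi(g))/g$ is
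strictly decreasing unless $\Gamma=0$, and the last assertion follows.\qed

\begin{lemma}\label{le:stab}
(a) If $\tilde\Gamma\ge c\Gamma$ with $c\ge1$, then
$g^*(\tilde\Gamma)\ge c\,g^*(\Gamma)$.
(b) If $\Gamma_n\to\Gamma_\infty$ in $\mathcal C$ and $c>1$, then
$\limsup g^*(\Gamma_n)\le g^*(\Gamma_\infty)\le\liminf g^*(c\Gamma_n)$.
\end{lemma}

\begin{proof}
Adding a nondecreasing function to the integral in \eqref{gstar} cannot decrease
its largest maximizer. Since $g^*=\Gamma(m^*)$, this gives (a). In (b), the
maximizers stay in a compact subset of $[0,1)$, on which the integrals converge
uniformly. So their limit points are maximizers for the limit, which gives the
first inequality. The second is trivial if $\Gamma_\infty=0$. Otherwise, passing
from $\Gamma_\infty$ to $c\Gamma_\infty$ adds a strictly increasing function, so
every maximizer for $c\Gamma_\infty$ is at least $m^*(\Gamma_\infty)$.
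\end{proof}

\begin{lemma}\label{le:filter}
Let $\vt=\sqrt p\,\beta/\sigma$ and $m>0$. Then
\begin{equation}\label{dual}
n\Gamma(m)=\max_{1\ge w_1\ge\dots\ge w_d\ge0}\ \sum_j\big[(2w_j-w_j^2)\,n\vt_j^2-w_j^2/m\big].
\end{equation}
In particular, $\Gamma(m)$ is a nondecreasing function of the sequence
$(\Delta_T)$. Moreover, let $E_b=\|\vt_{B_b}\|^2$, $\bar\lambda_b=nE_b/d_b$ and
$\Gamma_\flat(m)=n^{-1}\sum_bd_bf_m(\bar\lambda_b)$. Then
\begin{equation}\label{block}
\Gamma_\flat(m)\ge(1-\alpha)\Gamma(m)-\frac{d_1}{nm}.
\end{equation}
\end{lemma}

\begin{proof}
We have $f_m(\lambda)=\max_w[(2w-w^2)\lambda-w^2/m]$, with maximum at
$w=m\lambda/(1+m\lambda)$. For a nonincreasing sequence $(c_j)$, summation by
parts gives $\sum c_jn\vt_j^2\le\sum c_j\lambda_j$. Equality holds if $c_j$ is a
function of $\lambda_j$, because the majorant touches the curve wherever its
slope changes. This proves \eqref{dual}, with maximizer
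$w_j=m\lambda_j/(1+m\lambda_j)$. Monotonicity follows from another summation by
parts.

On each block, replace $w_j$ by its largest value $\bar w_b$. The first term in
\eqref{dual} does not decrease. Since $d_{b+1}\le(1+\alpha)d_b$, we have
$\sum d_b\bar w_b^2\le d_1+(1+\alpha)\sum w_j^2$. The new value of the sum is at
most $n\Gamma_\flat(m)$, and $\sum w_j^2/m\le n\Gamma(m)$. This gives
\eqref{block}.
\end{proof}

\subsection{A Bayesian model}

Both bounds rest on the following model. The labels $x_1,\dots,x_n$ are
independent copies of $X$. The coordinates of $\vt$ are independent of each other
and of $x$. Each is either deterministic or $\Nr(0,\lambda_j/n)$, with
$\lambda_j\le C\sqrt n$. We assume that
$$\Gamma_n(m)=\sum_{j\ \rm deterministic}\vt_j^2+\frac1n\sum_{j\ \rm random}f_m(\lambda_j)$$
converges in $\mathcal C$ to $\Gamma_\infty$. With independent standard Gaussian
noises, we observe
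\begin{equation}\label{bayes}
Y=\sqrt t\,x\vt^\top+G,\qquad U=\sqrt\rho\,x+G',\qquad V=\sqrt{nh}\,\vt+G''.
\end{equation}
Let $\bar\vt$ and $\Sigma$ be the posterior mean and covariance of $\vt$, and let
$\bar x$ and $\Sigma_x$ be those of $x$.

\begin{proposition}\label{pr:bayes}
Fix $\iota\in(0,1/3]$. Let $t=1$, and let $h$ be drawn uniformly in
$[\iota,2\iota]$ and observed. Then, uniformly in $\rho\le n^{-1/2}$, we have
$E\|\Sigma\|_F^2\to0$ and
$$g^*(\Gamma_\infty)-o_P(1)\le\|\bar\vt\|^2\le g_\iota+o_P(1),$$
where $g_\iota$ is deterministic and tends to $g^*(\Gamma_\infty)$ as
$\iota\to0$.
\end{proposition}

The proof uses the adaptive interpolation method \cite{BM,BMM}. The formulas of
\cite{Mi,BR} do not apply directly, because neither $\|\vt\|$, nor $d/n$, nor the
number of distinct variances is bounded.

\begin{proof}
Let $t\le1$, $h\le4$, and let $\rho$ be bounded. Denote by $\cZ$ the likelihood
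ratio of $(Y,U,V)$ with respect to pure noise, by $(x',\vt')$ a draw from the
posterior, and set
$$F=\tfrac2nE\ln\cZ,\qquad g=E\|\bar\vt\|^2,\qquad m=\tfrac1nE\|\bar x\|^2,\qquad
Q=\langle\vt,\vt'\rangle.$$
Observing $V$ amounts to observing $y\vt+W_y$ up to time $y=nh$, where $W$ is a
Brownian motion. The filtering equations \cite{LS} state that
\begin{equation}\label{filt}
d\ln\cZ=\tfrac12\|\bar\vt\|^2dy+\langle\bar\vt,d\tilde W\rangle,\qquad
d\bar\vt=\Sigma\,d\tilde W,
\end{equation}
where $\tilde W$ is a Brownian motion. The same holds for $U$ and $Y$. Hence $g$
is nondecreasing in each parameter, and
\begin{equation}\label{der}
\partial_hF=g,\quad\partial_\rho F=m,\quad
\partial_tF=\tfrac1nE[\langle x,x'\rangle Q],\quad
\partial_hg=nE\|\Sigma\|_F^2,\quad\partial_\rho m=\tfrac1nE\|\Sigma_x\|_F^2.
\end{equation}

\emph{Step 1: exponential moments.} Let $\hat\vt=E[\vt\mid x,Y,U,V]$. Given $x$,
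this vector is Gaussian with covariance at most $Cn^{-1/2}I$, and its mean
squared norm is $\Gamma_n(t\|x\|^2/n+h)\le C$. So $g\le C$, and for every fixed
$a$, $E\exp(a\|\hat\vt\|^2)$ is bounded for large $n$. Given $x$ and the
observations, $\vt-\hat\vt$ is a centered Gaussian vector with a diagonal
covariance $D$, where $D_{jj}\le\lambda_j/n$ on random coordinates and $D_{jj}=0$
on the others. We have
\begin{equation}\label{frob}
\sum_{j\ \rm random}(\lambda_j/n)^2\le Cn^{-1/2}\,\Gamma_n(1).
\end{equation}
Decompose $\vt'$ in the same way, with a conditionally independent remainder, and
expand $Q$ into four terms. Each term has bounded exponential moments, by
Gaussian integration and \eqref{frob}. By H\"older's inequality, for every fixed
$a$,
\begin{equation}\label{expm}
\limsup_nE\,e^{a|Q|}<\infty.
\end{equation}

\emph{Step 2: variance of $\ln\cZ$.} Given $x$, the observations are Gaussian
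with covariance at most $C\sqrt n\,I$. The gradient of $\ln\cZ$ is the posterior
mean of $(\sqrt t\,x\hat\vt^\top,\sqrt\rho\,x,\sqrt{nh}\,\hat\vt)$, whose mean
squared norm is at most $Cn$. By the Poincar\'e inequality,
$E\Var(\ln\cZ\mid x)\le Cn^{3/2}$.

Given $(\vt,V)$, the pairs $(Y_i,U_i)$ are independent. Let $\cZ_{-i}$ be the
likelihood ratio without the $i$th pair. Then $E[\cZ_{-i}/\cZ]=1$ and
$E[\cZ/\cZ_{-i}]=E\exp\{XX'(tQ_{-i}+\rho)\}$, where $Q_{-i}$ is the variable $Q$
of the model without this pair and $X,X'$ are independent labels. This is bounded
by \eqref{expm}, so $E\ln^2(\cZ/\cZ_{-i})\le C$. Since $x$ is independent of
$(\vt,V)$, the Jensen and Efron--Stein inequalities give
$\Var E[\ln\cZ\mid x]\le E\Var(\ln\cZ\mid\vt,V)\le Cn$. Altogether
$\Var\ln\cZ\le Cn^{3/2}$.

\emph{Step 3: concentration of $Q$.} Integrate the first equation in \eqref{filt}
between $nh$ and $n(h+\omega)$. Using Step 2 and the martingale property of
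$\bar\vt$, we get
$$E\big|\|\bar\vt\|^2-g\big|\le C\big(g(h+\omega)-g(h)\big)^{1/2}+Cn^{-1/4}/\omega.$$
Given the observations, $Q$ has mean $\|\bar\vt\|^2$ and variance
$\|\Sigma\|_F^2+2\bar\vt^\top\Sigma\bar\vt$. By \eqref{der},
$\int_0^3E\|\Sigma\|_F^2\,dh\le C/n$. Taking $\omega=n^{-1/6}$, we obtain,
uniformly in $t$ and $\rho$,
\begin{equation}\label{overlap}
\int_0^3\Big(E\big|\|\bar\vt\|^2-g\big|+E|Q-g|\Big)dh\le Cn^{-1/12}.
\end{equation}
Since $\langle x,x'\rangle/n$ is bounded and has mean $m$, we also have
$|\partial_tF-mg|\le CE|Q-g|$.

\emph{Step 4: interpolation.} Let $\Psi$, $\Psi^*$ and $\mathcal G_n$ be the
primitives of $\psi$, $\psi^{-1}$ and $\Gamma_n$ which vanish at $0$. They are
convex, $\Psi^*$ is the conjugate of $\Psi$, and
$F(0,\rho,h)=\Psi(\rho)+\mathcal G_n(h)$. We claim that for $h\in[0,1]$,
\begin{equation}\label{hopf}
F(1,0,h)\to\mathcal H(h):=\max_{0\le a<1}\Big\{\int_0^{h+a}\Gamma_\infty-\Psi^*(a)\Big\}.
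\end{equation}
Let $\phi$ be either $\psi$ or a constant $a\in[0,1)$. Solve
$\dot\rho=-g$, $\dot h=-\phi(g)$, where $g=g(t,\rho,h)$, from $t=1$ down to
$t=0$. We start from a uniform point of
$[\omega,2\omega]\times[h+\omega,h+2\omega]$, with $\omega\le1/2$ now fixed. The
path remains in a bounded set, on which $h\le3$. The flow is injective. By
Liouville's formula its Jacobian is
$\exp\int_t^1(\partial_\rho g+\phi'(g)\partial_hg)\ge1$. So, by \eqref{overlap},
the integral of $|\partial_tF-mg|$ along the path tends to $0$ on average over
the starting point. Along the path,
$\frac d{dt}F=(\partial_tF-mg)-g\phi(g)$. Since $F$ is Lipschitz in $(\rho,h)$,
it follows that $F(1,0,h)$ is, up to $O(\omega)+o(1)$, the average of
$$\Psi\Big(\int_0^1g\,dt\Big)+\mathcal G_n\Big(h+\int_0^1\phi(g)\,dt\Big)-\int_0^1g\phi(g)\,dt.$$
For $\phi=a$, this is at least $\mathcal G_n(h+a)-\Psi^*(a)$. For $\phi=\psi$,
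Jensen's inequality bounds it from above by
$\int_0^1[\mathcal G_n(h+\psi(g))-\Psi^*(\psi(g))]\,dt$. Letting $n\to\infty$ and
then $\omega\to0$ proves \eqref{hopf}. The same limit holds for
$\rho\le n^{-1/2}$.

\emph{Step 5: conclusion.} The function $\mathcal H$ is convex. By Danskin's
formula, its right derivative at $0$ is the largest value of $\Gamma_\infty$ at a
maximizer, that is, $g^*(\Gamma_\infty)$. Since $F$ is convex in $h$, for
$h\in[\iota,2\iota]$ the derivative $g$ lies between the slopes of $F$ on
$[0,\iota]$ and on $[2\iota,3\iota]$. Thus
$\mathcal H'_+(0)-o(1)\le g\le\mathcal H'_+(3\iota)+o(1)$. We take
$g_\iota=\mathcal H'_+(3\iota)$ and conclude with Step 3.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

We may take $\sigma=1$. We may also assume $\Gamma(1)\le1+2\gamma\ln n$, since
otherwise the claimed bound is negative.

\paragraph{The prior.} Let $\omega=\min(n^{-1/8},p\|\beta\|^2)$. Remove the mass
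$n\omega$ from the end of the sequence $(\lambda_j)$. That is, define
$\lambda'_j\in[0,\lambda_j]$ by
$\sum_{j>T}\lambda'_j=(\sum_{j>T}\lambda_j-n\omega)_+$ for all $T\ge0$. Set
$\vt_1=(\lambda'_1/n+2\omega)^{1/2}$. For $j\ge2$, draw
$\vt_j\sim\Nr(0,\lambda'_j/n)$ if $\lambda'_j\le\sqrt n$, and set
$\vt_j=(\lambda'_j/n)^{1/2}$ otherwise. Draw independent labels $x_i$, and let
$Y_i=x_i\vt+\eta_i$. This is model \eqref{model} with gap $\vt/\sqrt p$.

Condition [Edge-out] holds w.o.p. If $\omega<n^{-1/8}$, then $\vt$ is
deterministic. Otherwise \eqref{frob} and \eqref{bern} show that, w.o.p., all the
sums $\sum_{j>T}\vt_j^2$ are within $\omega$ of their means. Such a sum vanishes
when its mean does. Since $\sum_{j>T}v_j\le\sum_{j>T}\beta_j^2$, with equality
for $T=0$, we get $\vt/\sqrt p\in\mathcal S(\beta)$ w.o.p. It is therefore enough
to bound the Bayes risk from below.

We have $0\le\partial_\lambda f_m\le1$, $\lambda-f_m(\lambda)\le1/m$ and
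$\lambda=(1+\frac1{m\lambda})f_m(\lambda)$. So the function $\Gamma_n$ of this
prior satisfies $\Gamma_n(m)=(1+o(1))\Gamma(m)+o(1)$ for each $m>0$. Below,
$z,\hat z\in\{\pm1\}^n$ code the true and estimated classes, so that
$1-2\Lo=|\langle z,\hat z\rangle|/n$.

\paragraph{Bounded case.} Suppose that $\Gamma\to\Gamma_\infty$. We reveal $U$
and $V$ as in \eqref{bayes}, with $\rho$ uniform on $[0,n^{-1/2}]$ and
$nh/(n-1)$ uniform on $[\iota,2\iota]$. By \eqref{der},
$E\|\Sigma_x\|_F^2\le n^{3/2}$. Let $\bar z$ be the posterior mean of $z$. As $z$
is an affine function of $x$,
$$E|\langle z,\hat z\rangle|\le nE|\bar z_1|+C(nE\|\Sigma_x\|_F)^{1/2}=nE|\bar z_1|+o(n).$$
Thus $E\Lo$ is at least the Bayes error for $x_1$, up to $o(1)$.

Let now $\bar\vt$ and $\Sigma$ refer to the posterior given all observations but
$(Y_1,U_1)$. Given these observations and $x_1$, the $\chi^2$ divergence of the
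law of $Y_1$ from $\Nr(x_1\bar\vt,I)$ is the conditional mean of
$\exp(x_1^2\tilde Q)-1$, where
$\tilde Q=\langle\vt-\bar\vt,\vt'-\bar\vt\rangle$. The variable $\tilde Q$ is a
combination of $Q$ and three conditional expectations of $Q$, so it satisfies
\eqref{expm}. Also $E\tilde Q^2=E\|\Sigma\|_F^2\to0$. Hence the mean divergence
tends to $0$, and the Bayes error for $x_1$ is
$E\,\Er(\|\bar\vt\|^2+\rho)+o(1)$. Apply Proposition \ref{pr:bayes} to the other
$n-1$ rows, and let $\iota\to0$. We get $\liminf E\Lo\ge\Er(g^*(\Gamma_\infty))$,
and Lemma \ref{le:stab}(b) concludes.

\paragraph{Divergent case.} Suppose that $\Gamma(1)\to\infty$. Let
$\tilde z_i=\hat z_i\,\mathrm{sign}(\sum_{k\ne i}\hat z_kz_k)$. When $\Lo<1/3$,
the proportion of indices with $\tilde z_i\ne z_i$ equals $\Lo$. So this
proportion is always at most $3\Lo$, and $3E\Lo$ is at least the Bayes error for
$x_1$ when all other labels are revealed.

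Given the other rows and labels, $\vt\sim\Nr(\hat\vt,D)$. As in Step 1,
$\|D\|_F\to0$ and $\|\hat\vt\|^2=(1+o_P(1))\Gamma(1)$. Let $x^\pm$ be the two
values of $X$, which differ by $p^{-1/2}$. We have to test between
$P_\pm=\Nr(x^\pm\hat\vt,I+(x^\pm)^2D)$. Under
$P_0=\Nr(\frac12(x^++x^-)\hat\vt,I)$,
$$\ln\frac{dP_\pm}{dP_0}=-(1+o(1))\frac{\|\hat\vt\|^2}{8p}+O_P\big(\|\hat\vt\|+\|D\|_F\big).$$
Integrating the smaller of the two likelihood ratios, we see that the Bayes error
is at least $\exp\{-(1+o(1))\Gamma(1)/(8p)\}$. On the other hand, by Proposition
\ref{pr:conc}, $\Er(g^*((1+\delta)\Gamma))\le\exp\{-((1+\delta)\Gamma(1)-1)/(8p)\}$.
This ends the proof.\qed

\subsection{The spectral start}

For finitely many blocks of sizes proportional to $n$, the threshold of weighted
principal components is known \cite{Ho,Ba}. We need a version which is uniform in
the dimensions.

\begin{lemma}\label{le:spec}
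Let $Z=ea^\top+G_0\in\R^{(N+1)\times d}$, where $\|e\|=1$, $G_0$ is standard
Gaussian and $\ln d=o(N)$. Suppose that
$$0\le\ell_j\le C_0,\qquad\sum\ell_j^2\le N,\qquad\Lambda:=\sum\ell_ja_j^2\ge(1+\alpha)N.$$
Let $W=\mathrm{diag}(w_j)$, $w_j=\ell_j/(1+\ell_j)$. Then, w.o.p., a leading unit
eigenvector $\hat e$ of $M=ZWZ^\top$ satisfies
$\langle\hat e,e\rangle^2\ge c(\alpha,C_0)>0$.
\end{lemma}

\begin{proof}
In an orthonormal basis starting with $e$, the first row of $Z$ is
$r\sim\Nr(a,I)$. The other rows form an independent standard Gaussian matrix $G$,
with columns $g_j$. Thus
$$M=\begin{pmatrix}r^\top Wr&b^\top\\b&S\end{pmatrix},\qquad b=GWr,\qquad S=GWG^\top.$$
W.o.p., $\|Wr\|^2\le C\Lambda$ and so $\|b\|^2\le CN\Lambda$. The component
$\hat e_\perp$ of $\hat e$ on $e^\perp$ satisfies
$(\|M\|-S)\hat e_\perp=\langle\hat e,e\rangle b$. It is therefore enough to show
that $\|M\|-\|S\|\ge c\Lambda$ w.o.p.

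\emph{Upper bound on $\|S\|$.} Let $z_0=N+\sum\ell_j$, and let $\xi,\xi'$ be
independent standard Gaussian vectors. For unit vectors $u$ and $v$, the
increments of $u^\top GW^{1/2}v$ are dominated in $L^2$ by those of
$\|W^{1/2}v\|\langle\xi,u\rangle+\langle\xi',W^{1/2}v\rangle$. Since
$w_j=\ell_j(1-w_j)$, the Cauchy--Schwarz inequality bounds the latter process by
$(\|\xi\|^2+\sum\ell_j\xi_j'^2)^{1/2}$. The Sudakov--Fernique inequality gives
$E\|S\|^{1/2}\le\sqrt{z_0}$, and then $E\|S\|\le z_0+1$ by the Poincar\'e
inequality.

The gradient of $\|S\|$ in $G$ has norm at most $2\|GW\|$, whose $L^k$ norm is at
most $C\sqrt N$ for $k\le N$. By \eqref{pisier}, for each fixed $\nu\in(0,1]$,
$\|S\|$ is within $\nu N/2$ of its mean outside an event of probability
$e^{-cN}$. The same is true of $\|M\|$ if $\Lambda=O(N)$. In particular the event
$\Omega=\{\|S\|\le z_0+\nu N\}$ has probability at least $1-e^{-cN}$.

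\emph{Large $\Lambda$.} We have $z_0\le2N+\sum w_j$. W.o.p.,
$\|M\|\ge r^\top Wr\ge\sum w_j+\Lambda/(1+C_0)-o(\Lambda)$. This settles the case
$\Lambda\ge8(1+C_0)N$, and we now assume $\Lambda\le8(1+C_0)N$.

\emph{The resolvent.} Let $z=z_0+3\nu N$, and let $E_\Omega$ be the expectation
given $\Omega$. On $\Omega$, define
$$R=(z-S)^{-1},\qquad R_j=(z-S+w_jg_jg_j^\top)^{-1},\qquad q_j=g_j^\top R_jg_j.$$
Both matrices are positive, with norm at most $1/(2\nu N)$. Moreover $w_jq_j<1$
and $g_j^\top Rg_j=q_j/(1-w_jq_j)$.

The event $\{\|S-w_jg_jg_j^\top\|\le z_0+\nu N\}$ contains $\Omega$ and is
independent of $g_j$. On this event $q_j-\tr R_j$ is centered and bounded in
$L^2$. Also $0\le\tr R-\tr R_j=w_jg_j^\top R_jRg_j\le Cw_j\|g_j\|^2/N^2$ on
$\Omega$. With $y=E_\Omega\tr R$, we deduce that
\begin{equation}\label{qj}
E_\Omega q_j\ge y-Cw_j/N-Ce^{-cN}.
\end{equation}
By convexity, $w_j/(1-w_jq)\ge\ell_j-\ell_j^2(1-q)$ whenever $w_jq<1$. Suppose
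that $y<1$. Apply Jensen's inequality and \eqref{qj} to the identity
$z\tr R=N+\sum w_jq_j/(1-w_jq_j)$. Since $\sum w_j^2\le\sum\ell_j^2\le N$, we get
$$zy\ge N+\sum\frac{w_jy}{1-w_jy}-O(1)\ge N+y\sum\ell_j-Ny(1-y)-O(1).$$
This reads $(1-y)^2\le3\nu y+o(1)$. So, whether or not $y<1$, we have
$E_\Omega q_j\ge1-3\sqrt\nu$ for all $j$ when $N$ is large.

\emph{Lower bound on $\|M\|$.} On $\Omega$, we have $\|M\|>z$ as soon as the Schur
complement $\Xi=r^\top Wr+b^\top Rb-z$ is positive. Changing the sign of a column
of $G$ leaves $S$ unchanged, so $E_\Omega g_j^\top Rg_k=0$ for $j\ne k$. Hence
$$E_\Omega\Xi=\sum(1+a_j^2)\,E_\Omega\frac{w_j}{1-w_jq_j}-z
\ge(1-3C_0\sqrt\nu)\Lambda-(1+3\sqrt\nu+3\nu)N.$$
We fix $\nu=\nu(\alpha,C_0)$ so that this is at least $\alpha N/2$. Each of
$r^\top Wr-\sum w_j$, $b^\top Rb$ and $z-\sum w_j$ is $O(N)$ in $L^2$ on
$\Omega$. Therefore $P(\|M\|>z)\ge c$. By concentration, $\|M\|\ge z-\nu N$
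w.o.p., whereas $\|S\|\le z-2\nu N$ on $\Omega$.
\end{proof}

\subsection{Proof of Theorems \ref{th:up} and \ref{th:poly}}\label{sec:up}

From now on, $\Gamma$, $\Gamma_\flat$, $E_b$ and $\bar\lambda_b$ refer to the
vector $\vt$ of \eqref{work}, before the rotations. The new $\Gamma$ is at least
$(1-\alpha)^2$ times the original one. Set $\bar\Gamma=(1-50\alpha)\Gamma$. Let
$\bar g=g^*(\bar\Gamma)$ for Theorem \ref{th:up} and $\bar g=g^\circ(\bar\Gamma)$
for Theorem \ref{th:poly}. As $g^*$ and $g^\circ$ are nondecreasing in $\Gamma$,
it suffices to prove
\begin{equation}\label{goal}
E\Lo\le(1+\delta)\Er(\bar g)+n^{-\gamma}.
\end{equation}
W.o.p., the proportion of $A$ in each row fold is $\tau+o(1)$, and
$\|\vt_{B_b\cap J_l}\|^2=(1+o(1))E_b/K$ uniformly in $b$ and $l$. We condition on
such folds and rotations.

\subsubsection{The elementary operations}

\paragraph{Selection.} Write $Y'=\I\mu^\top+x\vt^\top+\sqrt\kappa\,G'$, and let
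$n^{-1/2}\le\omega\le1$. Consider at most $e^{\omega n}$ unit vectors, or the unit
sphere of a subspace of dimension at most $\omega n$, independent of $G'$.
W.o.p., uniformly on this set,
$$|\langle Hx,G'u\rangle|\le Cn\sqrt\omega,\qquad\big|\|HG'u\|^2-n\big|\le Cn\sqrt\omega.$$
Hence $\|HY'u\|^2/n=q(u)+\kappa+O(\sqrt\omega)(1+q(u))$. The selected vector
$\hat u$ thus satisfies
\begin{equation}\label{select}
1+q(\hat u)\ge(1-C_\kappa\sqrt\omega)(1+\max q).
\end{equation}
We may take $\omega=\zeta$ in the exhaustive search and $\omega=n^{-1/2}$
everywhere else.

\paragraph{Calibration.} Let $a_k=\langle\mu,u_k\rangle$ and
$b_k=\langle\vt,u_k\rangle$. Then $Y'u_k=a_k\I+b_kx+\sqrt\kappa\,G'u_k$, and the
empirical moments concentrate. W.o.p.,
$$n^{-1}\langle HY'u_k,HY'u_l\rangle-\kappa\langle u_k,u_l\rangle
=b_kb_l+o\big((1+|b_k|)(1+|b_l|)\big).$$
Suppose that the $|b_k|$ are bounded away from $0$. After the changes of sign,
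the $b_k$ all have the same sign. Up to exchanging the names of the classes, this
sign is positive. Since $EX^3=(2\tau-1)/\sqrt p$ is increasing in $\tau$, we have
w.o.p.
\begin{equation}\label{calib}
\hat a_k=a_k+o(b_k),\qquad\hat b_k=(1+o(1))b_k,\qquad\hat\tau_k=\tau+o(1).
\end{equation}

\paragraph{Row step.} Suppose that $q(u_k)\ge g\ge c$ for all $k\in\cI$. The
function applied on $I_k$ depends only on $u_k$, on the auxiliary copy and on a
sign. Given $u_k$ and the auxiliary copy, the variables $\langle Y_i,u_k\rangle$,
$i\in I_k$, are independent $\Nr(a_k+b_kx_i,1)$. Under \eqref{calib}, $\hat x_i$
differs from the exact posterior mean by $o(1)$ in $L^1$. This follows from
continuity if $b_k$ is bounded, and both quantities tend to $x_i$ if
$b_k\to\infty$. Apply Hoeffding's inequality for each of the two signs. W.o.p.,
the averages of $\hat x_i$, $\hat x_ix_i$ and $\hat x_i^2$ on $I_k$ are $0$,
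$\psi(b_k^2)$ and $\psi(b_k^2)$, up to $o(1)$. Summing over $k$, the resulting
score $e$ satisfies
\begin{equation}\label{row}
\langle e,x\rangle^2\ge n\big((1-\alpha)\psi(g)-o(1)\big).
\end{equation}

\paragraph{Column step.} Suppose that $\langle e_l,x\rangle^2\ge nm$ for all
$l\in\cJ$, with $m\ge c$. Fix $b$ and $l$, and let $\vt'=\vt_{B_b\cap J_l}$. Given
$e_l$, the restriction of $Y^\top e_l$ to $B_b\cap J_l$ is
$Z=\langle e_l,x\rangle\vt'+\Nr(0,I)$. Suppose that $E_b\ge n^{-1/2}$. W.o.p., the
squared component of $Z$ along $\vt'$ is at least $(1-o(1))nmE_b/K$, and its
orthogonal part has squared norm at most $(1+o(1))d_b/K$. Hence
$$q(Z/\|Z\|)\ge\frac{1-o(1)}K\,\frac{nmE_b^2}{nmE_b+d_b}
=\frac{1-o(1)}K\,\frac{d_bf_m(\bar\lambda_b)}n.$$
The blocks with $E_b<n^{-1/2}$ contribute at most $m\sum1/d_b=o(1)$ to
$\Gamma_\flat(m)$. The vectors $Z$ have disjoint supports, so the largest quality
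in their span is the sum of their qualities. By \eqref{select}, w.o.p. the output
$u$ satisfies
\begin{equation}\label{col}
q(u)\ge(1-\alpha-o(1))\,\Gamma_\flat(m)-o(1).
\end{equation}

\subsubsection{The iteration}

Suppose that $g^\circ(\bar\Gamma)\ge c_1$. By \eqref{const},
$\bar\Gamma(m_0)\ge(1-\alpha)m_0$. By \eqref{block}, for large $n$,
\begin{equation}\label{start}
\Gamma_\flat(m_0)\ge(1+40\alpha)m_0.
\end{equation}
Let $\Lambda_0=n\Gamma_\flat(m_0)/m_0$ and
$\tilde\ell_b=(n/\Lambda_0)^{1/2}\,\bar\lambda_b/(1+m_0\bar\lambda_b)$. Then
$$\tilde\ell_b\le1/m_0,\qquad\sum d_b\tilde\ell_b^2\le n,\qquad
\sum d_b\tilde\ell_b\bar\lambda_b=\sqrt{n\Lambda_0}\ge(1+15\alpha)n.$$
The choice $k_b=\lceil\alpha^{-1}\tilde\ell_b\sqrt{Bd_b/n}\rceil$ is allowed in
\eqref{net}. It gives $\ell_j\ge(1-3\alpha)\tilde\ell_b$ on $B_b$ and
$\sum\ell_j^2\le(1-2\alpha)^2n$. Each submatrix in the recursion keeps at least a
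fraction $1-\alpha-o(1)$ of the rows and of every $E_b$. Once centered and
written in a basis of $\I^\perp$, it satisfies the assumptions of Lemma
\ref{le:spec} with $C_0=1/m_0$. By \eqref{col}, \eqref{start} and
\eqref{select}, w.o.p. all the vectors $u_1(\cI,\cJ)$ have quality at least some
$g_1>0$. This constant depends only on $(\eps,\delta)$, and not on $K$ or $t_0$.

Define $g_{t+1}=(1-4\alpha)\Gamma(\psi(g_t))$. By \eqref{row}, \eqref{col},
\eqref{block} and induction, w.o.p. all the vectors $u_t(\cI,\cJ)$ have quality
at least $g_t$. By definition of $g^\circ$,
$$g_{t+1}\ge(1+40\alpha)\bar\Gamma(\psi(g_t))\ge(1+40\alpha)\min\{g_t,g^\circ(\bar\Gamma)\}.$$
If $g_t\ge1/\alpha$, then $\psi(g_t)\ge1-\alpha$ and
$g_{t+1}\ge\bar\Gamma(1)\ge g^\circ(\bar\Gamma)$. So we can fix $t_0$, depending
only on $g_1$ and $\alpha$, such that w.o.p., for all $k$,
\begin{equation}\label{iter}
q\big(u_{t_0}([K]\setminus\{k\},[K])\big)\ge(1+40\alpha)\,g^\circ(\bar\Gamma).
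\end{equation}
Note also that if $\Gamma_\flat(1)\to\infty$, then \eqref{start} holds without
any assumption on $g^\circ(\bar\Gamma)$. In that case \eqref{row} and \eqref{col}
show that the quality in \eqref{iter} tends to infinity.

\subsubsection{The exhaustive search}

Suppose that $\Gamma\to\Gamma_\infty$ and that $\Gamma_\flat(1)$ is bounded. Then
$\bar\lambda_b\le C\sqrt n$ and $E_b\le C(1+\sqrt{d_b/n})$. After instruction 1 of
Section \ref{sec:search}, the rows are independent $\Nr(x'_i\vt',I)$, where the
labels $x'_i$ are standardized with $\tau'$ and $\vt'=(1+o(1))\vt$.

Consider the correct guess, in which $E'_b$ is $\|\vt'_{B_b}\|^2$ rounded down.
Rescaling the blocks of $\vt'$ to these energies moves $\vt'$ by at most
$(Bn^{-3})^{1/2}$. This changes the law of the data by $o(1)$ in total variation,
so we may assume that the $E'_b$ are exact.

With probability tending to one, no $r_b$ is equal to $1$, and instructions 3 and
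4 can be carried out, because all class counts fluctuate by $O_P(\sqrt n)$. Let
$\tilde\vt$ be the vector with blocks $r_bO_b\vt'_{B_b}$. Without the truncation
of $r_b$, its coordinates would be independent $\Nr(0,(1-\alpha)E'_b/d_b)$. The
shuffled binomial composition makes the labels independent. So $\tilde\vt$ and
the simulated observations follow model \eqref{bayes}, up to $o(1)$ in total
variation.

Since $n''\ge(1-2\alpha)n$, \eqref{block} shows that the function $\Gamma_n$ of
this model converges, along a subsequence, to some
$\Gamma''_\infty\ge(1-5\alpha)\Gamma_\infty\ge(1+40\alpha)(1-50\alpha)\Gamma_\infty$.
By Proposition \ref{pr:bayes},
$\langle\bar\vt,\tilde\vt\rangle=\|\bar\vt\|^2+o_P(1)$ and
$\|\bar\vt\|^2\ge g^*(\Gamma''_\infty)-o_P(1)$. Before normalization, the vector of
instruction 5 has norm at most $\|\bar\vt\|$, and its scalar product with $\vt'$
is $\langle\bar\vt,\tilde\vt\rangle$. By Lemma \ref{le:stab}, this candidate has
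quality at least
\begin{equation}\label{exh}
(1+40\alpha)\,g^*(\bar\Gamma)-o_P(1).
\end{equation}

\subsubsection{Conclusion}

Since $\kappa$ does not depend on $\zeta$, we can fix $\zeta$ so small that, for
every $\bar g\ge c_1$, \eqref{select} turns $\max q\ge(1+39\alpha)\bar g$ into
$q(\hat u)\ge(1+\alpha)\bar g$. We claim that, for both procedures, if
$\bar g\ge c_1$, then
\begin{equation}\label{final}
\min_kq(u^{(k)})\ge(1+\alpha)\bar g
\end{equation}
with probability tending to one, and w.o.p. if $\bar g\to\infty$. For Theorem
\ref{th:poly}, this is \eqref{iter}. For Theorem \ref{th:up} with
$\bar g\to\infty$, it follows from \eqref{iter} and
$g^\circ(\bar\Gamma)\ge\bar g-1$. For Theorem \ref{th:up} with $\bar g$ bounded,
$\Gamma(1)$ is bounded. The claim then follows from \eqref{exh} if
$\Gamma_\flat(1)$ is bounded, and from the note after \eqref{iter} otherwise.

If the procedure returns $\emptyset$ because some $\hat b_k^2<c_1/2$, its loss is
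$\Er(0)+o(1)$. Otherwise, w.o.p., \eqref{calib} holds, and Hoeffding's
inequality, applied as in the row step, gives
$\Lo\le\Er(\min_kq(u^{(k)}))+o(1)$. Under \eqref{final}, we are w.o.p. in the
second situation. There are three cases.
\begin{itemize}
\item If $\bar g<c_1$, then $E\Lo\le\Er(0)+o(1)$, and \eqref{goal} follows from
\eqref{const}.
\item If $\bar g\ge c_1$ is bounded, then $E\Lo\le\Er(\bar g)+o(1)$, which gives
\eqref{goal}.
\item If $\bar g\to\infty$, then w.o.p. the threshold used on $I_k$ is within
$o(b_k)$ of the midpoint of the two projected means. Row $i$ can then be
misclassified only if
$\langle G_i,u^{(k)}\rangle^2\ge(1+\alpha-o(1))\bar g/(4p)$. This scalar product
is standard Gaussian, so
$E\Lo\le2\exp\{-(1+\alpha-o(1))\bar g/(8p)\}+n^{-\gamma}$. This again gives
\eqref{goal}.
\end{itemize}
This proves Theorem \ref{th:poly}, and Theorem \ref{th:up} for a procedure
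depending on $(\eps,\delta)$. To remove this dependence, choose an increasing
sequence $(N_j)_{j\ge3}$ such that the bound holds for $n\ge N_j$ with
$\eps=\delta=1/j$ and $\gamma=j$. Then use the $j$th procedure when
$N_j\le n<N_{j+1}$.\qed

\subsection{Proof of the corollaries}

The bounds of Corollary \ref{cor:class} follow from Theorems \ref{th:low} and
\ref{th:up}, because $\Gamma_{c\beta}\ge\Gamma_\beta$ for $c\ge1$. Every element
of $\Theta(s,L)\cap\{\|\beta\|\ge\Delta\}$ has all its $\Delta_T$ at least as
large as those of $\beta^0$, and $\beta^0$ belongs to this class. Lemma
\ref{le:filter} gives the last assertion.

We turn to Corollary \ref{cor:sob}. Let $\Gamma=\Gamma_{\beta^0}$, and write
$T=(L/\Delta)^{1/s}y$. The curve $\Delta_T^2/\Delta^2$, extended by $1$ beyond
$d$, converges uniformly to $(1-y^{-2s})_+$. The least concave majorant of this
limit has slope $2s(y\vee y_s)^{-2s-1}$, where $y_s=(2s+1)^{1/2s}$. The slopes of
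the majorants are monotone, uniformly bounded and of integral one, so they
converge in $L^2$. Hence
$$\sum v_j^2\sim\frac{8s^2}{(4s+1)(2s+1)^{1+\frac1{2s}}}\,\frac{\Delta^{4+1/s}}{L^{1/s}},
\qquad\Gamma'(0)=\frac n{16\sigma^4}\sum v_j^2\sim\frac n{n_s}.$$

As $\psi$ is concave, $\psi(g)\le g$. So $g^*((1+\delta)\Gamma)=0$ when
$(1+\delta)\Gamma'(0)<1$, and (i) follows from Theorem \ref{th:low}.

For (ii), we have $\Gamma(m)\ge m\Gamma'(0)/(1+m\lambda_1)$ and
$\lambda_1\le C\Gamma'(0)\sigma^2/\Delta^2$. Thus $\Gamma(m)\ge(1+c)m/(1+Cm)$, and
$g^\circ((1-\delta)\Gamma)$ is bounded away from $0$ for small $\delta$. Since
$\Gamma_\beta\ge\Gamma$ on $\mathcal B$, Theorem \ref{th:poly} applies.

For (iii), the risk of a truncated procedure depends only on $A$ and on the norm
of the truncated gap. Let $\Delta_T$ refer to $\beta^0$. Every norm in
$[\Delta_T,2\Delta_T]$ is obtained within $\mathcal B$, by increasing the first
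coordinate of $\beta^0$. So the maximal risk is at least
$\mathcal R(\mathcal S(\beta^1),1/2)$, where $\beta^1\in\R^T$ has equal
coordinates and norm $\Delta_T$. We have
$\Gamma'_{\beta^1}(0)=n\Delta_T^4/(16\sigma^4T)$, and
$$\max_T\frac{\Delta_T^4}T\sim\frac{\Delta^{4+1/s}}{L^{1/s}}\max_{y\ge1}\frac{(1-y^{-2s})^2}y
=\frac{16s^2}{(4s+1)^{2+\frac1{2s}}}\,\frac{\Delta^{4+1/s}}{L^{1/s}}.$$
Therefore $\Gamma'_{\beta^1}(0)\le(1+o(1))n/(C_sn_s)$. For $T=d$, it equals
$n\Delta^4/(16\sigma^4d)$. We conclude as in (i).\qed

\section{Appendix: concentration inequalities}

The following facts can be found in \cite{BLM,Ve}, and \eqref{pisier} in
\cite{Pis}.

\paragraph{Chi-square variables.} If $\xi_j$ are independent $\Nr(0,1)$ and
$a_j\ge0$, Bernstein's inequality in its maximal form states that
\begin{equation}\label{bern}
P\Big(\max_T\Big|\sum_{j>T}a_j(\xi_j^2-1)\Big|>y\Big)\le
2\exp\Big(-c\min\Big\{\frac{y^2}{\sum a_j^2},\frac y{\max a_j}\Big\}\Big).
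\end{equation}
Applied to a ratio of chi-square variables, it controls the energies of the
column folds. Together with Gaussian tails and a union bound, over a $1/4$-net in
the case of a subspace, it gives the two estimates used for selection.

\paragraph{Averages.} An average of $N$ bounded variables, independent or sampled
without replacement, deviates from its mean by more than $y$ with probability at
most $2e^{-cNy^2}$ (Hoeffding). An average of $n$ independent variables with
bounded moments of all orders is w.o.p. within $n^{-1/4}$ of its mean.

\paragraph{Functions of Gaussian vectors.} For a locally Lipschitz function $F$
of a standard Gaussian vector, and $k\ge2$,
\begin{equation}\label{pisier}
\Var F\le E\|\nabla F\|^2,\qquad\|F-EF\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla F\|\,\big\|_{L^k}.
\end{equation}
If $G$ is a standard Gaussian matrix with $N$ rows, then
$E\|GW\|\le\sqrt N\|W\|+\|W\|_F$. If two centered Gaussian processes have
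increments ordered in $L^2$, then the means of their suprema are in the same
order (Sudakov--Fernique).

\begin{thebibliography}{99}\small
\bibitem{Ba} T. Baharav, P. Nicol, R. Irizarry and R. Ma. Stacked SVD or SVD
stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
\bibitem{BDM} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and
L. Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: a
proof of the replica formula. arXiv:1606.04142.
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method for
proving replica formulas. arXiv:1901.06516.
\bibitem{BMM} J. Barbier, N. Macris and L. Miolane. The layered structure of
tensor estimation and its mutual information. \emph{Allerton Conference}, 2017.
\bibitem{BR} J. Behne and G. Reeves. Fundamental limits for rank-one matrix
estimation with groupwise heteroskedasticity. arXiv:2106.11950.
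\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{CLM} F. Caltagirone, M. Lelarge and L. Miolane. Recovering asymmetric
communities in the stochastic block model. arXiv:1610.03680.
\bibitem{CT} L. Cavalier and A. Tsybakov. Penalized blockwise Stein's method,
monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.} 10,
2001.
\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual
information for the two-groups stochastic block model. arXiv:1507.08685.
\bibitem{Er} M. Ermakov. Minimax detection of a signal in a Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 1990.
\bibitem{FP} A. Fischer and D. Picard. Convergence rates for smooth $k$-means
change-point detection. arXiv:1802.07617.
\bibitem{GGM} S. Gadat, S. Gerchinovitz and C. Marteau. Optimal functional
supervised classification with separation condition. arXiv:1801.03345.
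\bibitem{GV} C. Giraud and N. Verzelen. Partial recovery bounds for clustering
with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1, 2018.
\bibitem{Ho} D. Hong, F. Yang, J. Fessler and L. Balzano. Optimally weighted PCA
for high-dimensional heteroscedastic data. \emph{SIAM J. Math. Data Sci.} 5, 2023.
\bibitem{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank
matrix estimation. arXiv:1611.03888.
\bibitem{Les} T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and
L. Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional
Gaussian mixture clustering. arXiv:1610.02918.
\bibitem{LS} R. Liptser and A. Shiryaev. \emph{Statistics of Random Processes I}.
Springer, 2001.
\bibitem{Mi} L. Miolane. Fundamental limits of low-rank matrix estimation: the
non-symmetric case. arXiv:1702.00473.
\bibitem{MV} A. Montanari and R. Venkataramanan. Estimation of low-rank matrices
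via approximate message passing. \emph{Ann. Statist.} 49, 2021.
\bibitem{NM} S. Nandy and Z. Ma. Multimodal data integration and cross-modal
querying via orchestrated approximate message passing. arXiv:2407.19030.
\bibitem{Nd} M. Ndaoud. Sharp optimal recovery in the two-component Gaussian
mixture model. arXiv:1812.08078.
\bibitem{Ne} A. Nemirovski. Topics in non-parametric statistics. \emph{Lecture
Notes in Math.} 1738, Springer, 2000.
\bibitem{Pi} M. Pinsker. Optimal filtering of square-integrable signals in
Gaussian noise. \emph{Probl. Inf. Transm.} 16, 1980.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces.
\emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}

\end{document}
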